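\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{[\![#1]\!]}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\Val}{\mathsf{Val}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{The Quantum Query Complexity of Schr\"odinger Bridges\\ at High Precision}
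\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Schr\"odinger bridges on $N$ states whose transition weights and marginals are at least inverse polynomial in $N$. We show that the static bridge can be sampled to any inverse-polynomial total variation error with $N^{3/2+o(1)}$ quantum queries. At error $N^{-4}$, every quantum sampler needs $\Omega(N^{3/2})$ queries and every classical sampler needs $\Omega(N^2)$. Earlier quantum algorithms lose their advantage once the error falls below $N^{-1/2}$. The sampler extends to complete trajectories of length $T$, with running costs, using $T^4N^{3/2+o(1)}$ queries to the one-step weights alone. We also show that computing the Schr\"odinger potentials to accuracy $\eps$ takes $\min\{N^{3/2}\eps^{-1/2},N^2\}$ queries, up to a factor $N^{o(1)}$. This determines the quantum query complexity of scaling a positive matrix, and shows that sampling at high precision is polynomially easier than scaling.
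\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 81P68, 68Q12, 60J10, 65C05, 90C25
\item[Keywords:] Schr\"odinger bridge, quantum matrix scaling, query complexity, Schur complement, phase oracle.
\end{description}

\section{Introduction}

The problem posed by Schr\"odinger \cite{Sch} asks for the law on trajectories that has two prescribed endpoint distributions and is closest, in relative entropy, to a reference dynamics; see \cite{Leo} for a survey. Its static form is entropic optimal transport \cite{Cut}. In applications such as generative modelling \cite{DTHD}, the desired output is a sample from this law.

On a state space of size $N$, the bridge is obtained by multiplying the reference law by a function of the initial state and a function of the final state. Finding these two Schr\"odinger potentials is a matrix scaling problem \cite{Sin}. The usual way to sample is to compute the potentials first. For a positive matrix this takes $\tO(N^2)$ classical time, with polylogarithmic dependence on the error $\eps$ \cite{CMTV}.

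\paragraph{Quantum matrix scaling and the precision barrier.}
Van Apeldoorn et al.\ \cite{vA21} gave a quantum algorithm that scales a positive matrix to marginal error $\eps$ in time $\tO(N^{3/2}/\eps^3)$. Gribling and Nieuwboer \cite{GN} improved this to $\tO(N^{3/2}/\eps^2)$. The best bound we know of is $\tO(N^{3/2}/\eps)$, due to van Apeldoorn, Gribling and Nieuwboer \cite{vAGN}. It is subquadratic only for $\eps\gg N^{-1/2}$. The recent transport algorithms of Augustino et al.\ \cite{Aug} also depend polynomially on the accuracy. For scaling, some dependence of this kind cannot be avoided: $\Omega(N^{3/2})$ queries are needed for nonnegative matrices at constant error \cite{vA21}, and $\Omega(N^2)$ are needed for positive matrices at $\ell_2$-error about $N^{-2}$ \cite{GN}.

Lollier and Neuman \cite{LN} posed the problem of sampling Schr\"odinger bridges on a quantum computer. They combine the algorithm of \cite{GN} with a quantum walk on paths, and they point out three limitations. The advantage for the endpoint coupling disappears at high precision. The $T$-step kernel has to be supplied as an oracle. With running costs, the bound involves an initial overlap that can be exponentially small in $T$. We remove all three limitations in the query model. In this overview, all transition weights and marginal probabilities are at least $N^{-O(1)}$, and $T$ and $1/\eps$ are at most $N^{O(1)}$.

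\paragraph{Sampling at high precision.}
Theorem~\ref{th:sample} gives a quantum algorithm that samples a complete trajectory of the bridge, with or without running costs, to total variation error $\eps$. It makes
\[
T^4N^{3/2+o(1)}
\]
queries to the one-step weights in the worst case. The exponent of $N$ does not depend on the polynomial that bounds $1/\eps$, and no constant Doeblin bound or spectral gap is assumed. Theorem~\ref{th:lb-sample} shows that for $T=1$ and $\eps\le N^{-4}$, quantum samplers need $\Omega(N^{3/2})$ queries and classical samplers need $\Omega(N^2)$. The exponent $3/2$ is therefore optimal, and the speedup holds against every classical algorithm.

\paragraph{Computing the potentials.}
Theorem~\ref{th:scale} computes every logarithmic potential of a positive matrix to additive error $\eps$ with $N^{3/2+o(1)}\eps^{-1/2}$ queries. This determines each entry of the coupling to relative error $O(\eps)$. Theorem~\ref{th:lb-scale} gives a matching lower bound, even for the weaker task of meeting the marginals to within $\eps$. In particular, potentials of accuracy $N^{-4}$ cost $\Omega(N^2)$ queries, whereas a sample of the same accuracy costs $N^{3/2+o(1)}$.

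\paragraph{The method and related ideas.}
Since accurate potentials are too expensive to write down, the sampler applies them as phases. The main tool, Lemma~\ref{lem:comp}, applies the phase $e^{ig(\xi)}$ at a vector $\xi$ that is known only through the phases $e^{i\ip y\xi}$. It shifts a Gaussian register by $\xi$ and removes the effect of the Gaussian noise by polynomial extrapolation. We use it to run a preconditioned iteration along a chain of Schur complements. The query cost is governed by the momenta of the registers, which behave as electrical currents, and we bound them by the lengths of loop-erased walks.

Reading a vector from linear phases is due to Jordan \cite{Jor}. Gily\'en, Arunachalam and Wiebe \cite{GAW} combined it with high-order differences, and Verdon, Pye and Broughton \cite{VPB} studied how gradients propagate as momentum kicks. Cancelling the unknown contents of a register by interpolation is the idea behind the tree evaluation algorithm of Cook and Mertz \cite{CM}. A different quantum approach to fixed-point iteration, through amplitude encodings, appears in \cite{DP}. We also borrow random terminal sets from Durfee et al.\ \cite{DGGP}, sparsification by path sampling from Cheng et al.\ \cite{CCLPT}, perturbation by interpolation from Meyers \cite{Mey}, and the use of Gaussian noise in an acceptance step from Ceperley and Dewing \cite{CD}. The lower bounds build on the cycle instances of D\"urr et al.\ \cite{DHHM}, the recording argument of Hamoudi and Magniez \cite{HM}, and the adversary method of Ambainis \cite{Amb}.

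\paragraph{Organisation of the paper.}
Section~\ref{sec:model} sets out the model and Section~\ref{sec:ess} collects known tools. Sections~\ref{sec:sample} and~\ref{sec:scale} state the main results. Section~\ref{sec:alg} describes the algorithm and its components. The proofs are in Sections~\ref{pf:comp}--\ref{pf:lb2}.

\section{Schr\"odinger Bridges}\label{sec:model}

\paragraph{The bridge with running costs.}
Let $\chi=\{1,\dots,N\}$, let $P$ be a Markov kernel on $\chi$, and let $\mathbb P$ be the law of the chain $(X_t)_{t=0}^T$ started from $\mu_0$. Given a terminal law $\mu_T$ and a running cost $\mathsf c:\chi\to[0,\infty)$, the bridge $\Q^*$ minimises
\[
\E_\Q\Big[\sum_{t=0}^{T-1}\mathsf c(X_t)\Big]+\KL(\Q\,\|\,\mathbb P)
\]
over path laws $\Q$ with endpoint marginals $\mu_0$ and $\mu_T$. Put $W(i,j)=e^{-\mathsf c(i)}P(i,j)$.

Let $\chi'=\{j':j\in\chi\}$ be a second copy of $\chi$, let $V=\chi\cup\chi'$, and fix a root $o\in\chi$. When $W$, $\mu_0$ and $\mu_T$ are positive, there is a unique $z^*\in\R^V$ with $z^*(o)=0$ such that
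\begin{equation}\label{eq:bridge}
\Q^*(x)=e^{z^*(x_0)-z^*(x_T')}\prod_{t=0}^{T-1}W(x_t,x_{t+1}),\qquad x\in\chi^{T+1}.
\end{equation}
It is characterised by the two marginal constraints; see \cite{Sin} and \cite[Sections~2 and~7]{LN}. We take \eqref{eq:bridge} as the definition of $\Q^*$ for an arbitrary positive matrix $W$. The case $T=1$ is the static bridge.

\begin{assumption}\label{ass}
A number $Z\ge\max\{2N,T,1/\eps\}$ is known such that all entries of $W$, $\mu_0$ and $\mu_T$ lie in $[1/Z,1]$.
\end{assumption}

We write $Z^{o(1)}$ for a factor that is at most $C_\gamma Z^\gamma$ for every $\gamma>0$. From now on, $\tO$ hides powers of $\log Z$.

\paragraph{The query model.}
The entries of $W$, $\mu_0$ and $\mu_T$ belong to a known finite set and are available through the standard quantum entry oracle. A query to $W$ costs $O(1)$ queries to $P$ and $\mathsf c$. We count queries in the worst case, and operations that do not depend on the input are free. Our algorithms begin by reading $\mu_0$ and $\mu_T$.

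It is convenient to use registers with state space $L^2(\R^n)$. This does not change the model. There are finitely many inputs, so the states reached by an algorithm with deferred measurements involve only a finite-dimensional part of the workspace.

\section{Essentials on Quantum Subroutines and Networks}\label{sec:ess}

\paragraph{Quantum subroutines.}
Each of the following holds with error $Z^{-D}$, for any fixed $D$, when the size parameters are polynomial in $Z$.
\begin{enumerate}
\item[(Q1)] Given query access to $a_1,\dots,a_m\ge0$ with sum at most $1-\delta$, one can output $e$ with probability $a_e$, and report failure otherwise, with $\tO(\sqrt m/\delta)$ queries. This is uniform singular value amplification \cite{GSLW}, by the factor $\sqrt m$, of the vector with amplitudes $\sqrt{a_e/m}$.
\item[(Q2)] A sum of $m$ nonnegative numbers can be estimated to relative error $\delta$ with $\tO(\sqrt m/\delta)$ queries. If at most $k\ge1$ of $m$ items are marked, all of them can be found with $\tO(\sqrt{mk})$ queries; see \cite{vAGN}.
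\item[(Q3)] If a circuit outputs a random variable $X$ with $|X|\le R$, where $R\ge1$, then the phase $e^{i\E X}$ can be applied with $\tO(R)$ uses of the circuit and its inverse \cite{GAW}.
\item[(Q4)] A constant-factor spectral approximation of a weighted graph with $n$ vertices and $m$ edges can be found with $\tO(\sqrt{mn})$ queries \cite{AdW}.
\end{enumerate}

\begin{definition}
Let $g$ be a real function on a set $\mathcal A$ of values of some registers. Both $g$ and $\mathcal A$ may depend on the input. A \emph{phase circuit for $g$ on $\mathcal A$} is a circuit, controlled by these registers, which for each value $a\in\mathcal A$ maps fresh ancillas $|0\rangle$ to within $O(Z^{-3})$ of $e^{ig(a)}|0\rangle$.
\end{definition}

If the control registers lie outside $\mathcal A$ with probability $O(Z^{-6})$, the error on the whole state is still $O(Z^{-3})$. A phase circuit may rely on randomised preprocessing that fails with probability $O(Z^{-6})$. One runs the preprocessing coherently, applies the phase, and then reverses the preprocessing.

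The \emph{position} and \emph{momentum} laws of $\psi\in L^2(\R^n)$ are $|\psi|^2$ and $|\widehat\psi|^2$. Multiplying $\widehat\psi(k)$ by $e^{-i\ip k\xi}$ translates $\psi$ by $\xi$. The Gaussian state with position law $\mathcal N(0,s^2I)$ has momentum law $\mathcal N(0,I/(4s^2))$. Translating it by $\xi$ and measuring gives a sample of $\mathcal N(\xi,s^2I)$. We call this a \emph{readout of $\xi$ with width $s$}.

\paragraph{Electrical networks.}
For a Laplacian $L$ with conductances $c_e$, let $\nabla_e\phi$ be the difference of $\phi$ across the edge $e$, and put
\[
|\phi|_{L,p}=\Big(\sum_ec_e|\nabla_e\phi|^p\Big)^{1/p}.
\]
We write $H\approx_\theta L$ if $(1-\theta)L\preceq H\preceq(1+\theta)L$. We use three standard facts; see \cite{LP}.
\begin{enumerate}
\item[(E1)] Harmonic extension from a vertex set $S$ is a stochastic matrix. The energy of the extension is the quadratic form of the Schur complement onto $S$, which is again a Laplacian. Schur complements preserve the order $\preceq$.
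\item[(E2)] We have $\|L\phi\|_1\le2|\phi|_{L,1}$, and $|\phi|_{L,1}$ is the integral over $t$ of the conductance of the cut $\{\phi>t\}$. Hence $H\preceq aL$ implies $|\phi|_{H,1}\le a|\phi|_{L,1}$.
\item[(E3)] By the theorems of Kirchhoff and Wilson, the unit current from $s$ to $t$ is the mean signed indicator of the loop-erased walk from $s$ to $t$. Its $\ell_1$-norm is therefore at most the mean length of that walk.
\end{enumerate}

\paragraph{Interpolation.}
Two norms on a finite-dimensional complex space define a complex interpolation norm $[\cdot,\cdot]_\gamma$ for each $\gamma\in(0,1)$. A linear map with norms $M_0$ and $M_1$ at the two ends has norm at most $M_0^{1-\gamma}M_1^\gamma$ between the interpolation spaces. Also $[X,X]_\gamma=X$, and $[L^1,L^2]_\gamma=L^p$ with $1/p=1-\gamma/2$ \cite[Chapters~4 and~5]{BL}. Bounds for real operators between subspaces of $L^r$ spaces, with the same $r$, remain valid for complex functions.

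\section{Quantum sampling of the Schr\"odinger bridge}\label{sec:sample}

\begin{theorem}[Sampling at high precision]\label{th:sample}
Under Assumption~\ref{ass}, there is a quantum algorithm that makes
\[
T^4N^{3/2}Z^{o(1)}
\]
queries and outputs a trajectory whose law $\Q$ satisfies $d_{\mathrm{TV}}(\Q,\Q^*)\le\eps$.
\end{theorem}

The proof is given in Section~\ref{pf:main}. The next theorem, proved in Section~\ref{pf:lb1}, shows that the exponent of $N$ cannot be lowered.

\begin{theorem}[Lower bounds for sampling]\label{th:lb-sample}
Let $T=1$, let $N$ be even and let $\eps\le N^{-4}$. Suppose that an algorithm samples $\Q^*$ to total variation error $\eps$ whenever $W$ is a Markov kernel and all entries of $W$, $\mu_0$ and $\mu_T$ are at least $N^{-5}$. Then it makes $\Omega(N^{3/2})$ queries if it is quantum, and $\Omega(N^2)$ queries if it is classical.
\end{theorem}

\begin{remark}[Interpretation of the speedup]
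If the endpoint matrix is supplied as an oracle, as in \cite{LN}, then Theorem~\ref{th:sample} with $T=1$ samples the endpoint coupling with $N^{3/2}Z^{o(1)}$ queries. If only $W$ is supplied and $Z=N^{O(1)}$, the bound beats reading the input when $T\le N^{1/8-\Omega(1)}$. We do not claim that $T^4$ is optimal. All our results concern queries. Unlike \cite{vA21,GN,vAGN}, we do not bound the number of gates, and the constants hidden in $Z^{o(1)}$ are large.
\end{remark}

\section{Quantum computation of the Schr\"odinger potentials}\label{sec:scale}

\begin{theorem}[Entrywise scaling]\label{th:scale}
Let $T=1$. Under Assumption~\ref{ass}, there is a quantum algorithm that makes
\[
N^{3/2}\eps^{-1/2}Z^{o(1)}
\]
queries and, with probability at least $1-1/Z$, outputs $z\in\R^V$ with $\|z-z^*\|_\infty\le\eps$.
\end{theorem}

The proof is given in Section~\ref{pf:main}. The coupling defined by $z$ has relative error $O(\eps)$ in every entry. It therefore has error $O(\eps)$ in total variation and in its marginals. The following bound, proved in Section~\ref{pf:lb2}, applies to the weakest of these three requirements.

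\begin{theorem}[Lower bound for scaling]\label{th:lb-scale}
Let $1/N\le\eps\le1/\log^2N$. Suppose that for every Markov kernel $W$ with entries at least $1/(2N)$, a quantum algorithm outputs, with probability at least $2/3$, positive vectors $u,v$ such that the probability law proportional to $u_iW(i,j)v_j$ has both marginals within total variation distance $\eps$ of uniform. Then it makes $\Omega(N^{3/2}\eps^{-1/2})$ queries.
\end{theorem}

In particular, $\Omega(N^2)$ queries are needed for every $\eps\le1/N$.

\section{The algorithm}\label{sec:alg}

Fix a sufficiently small constant $\gamma>0$ and set
\[
\theta=Z^{-\gamma},\qquad b=Z^{\gamma^2/10},\qquad \frac1p=1-\frac\gamma2.
\]
The constants in the exponents of $Z^{O(1)}$ and $Z^{O(\gamma)}$ are absolute. Other implied constants may depend on $\gamma$. We assume that $Z$ exceeds a threshold depending on $\gamma$, since otherwise the whole input can be read. It suffices to prove the upper bounds with $Z^{O(\gamma)}$ in place of $Z^{o(1)}$.

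\subsection{A path of convex problems}

Let $a=1$ if $T=1$. Otherwise let $a$ be a constant-factor estimate of the entry $W^T(1,1)$ of the $T$-th power of $W$; it is computed in Section~\ref{pf:prim}. Any two entries of $W^T$ differ by a factor of at most $Z^2$, so the entries of $A=W^T/a$ and their inverses are $Z^{O(1)}$. Define
\[
w_z(x)=a^{-1}e^{z(x_0)-z(x_T')}\prod_{t=0}^{T-1}W(x_t,x_{t+1})
\]
and, for $\lambda\ge0$,
\[
f^\lambda(z)=\sum_{i,j}A_{ij}e^{z(i)-z(j')}-\sum_i\mu_0(i)z(i)+\sum_j\mu_T(j)z(j')+2\lambda\sum_{v\ne o}\cosh\big(z(v)-z(o)\big).
\]
The Hessian $H(z)$ of $f^\lambda$ is a Laplacian on $V$. Let $z^\lambda$ be the unique minimiser with $z^\lambda(o)=0$. Then $\Q^*=w_{z^0}$, and $z^0=z^*$ when $T=1$.

\begin{lemma}\label{lem:path}
For $\lambda,\lambda'>0$ we have $\|z^\lambda-z^{\lambda'}\|_\infty\le|\log(\lambda/\lambda')|$. There is an absolute constant $c_1$ such that $\|z^\lambda\|_\infty\le1/Z$ for $\lambda=Z^{c_1}$, and $\|z^\lambda-z^0\|_\infty\le1/Z$ for $\lambda=Z^{-c_1}$.
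\end{lemma}

The proof is in Section~\ref{pf:main}. From now on $\lambda\in\{0\}\cup[Z^{-c_1},Z^{c_1}]$, so that $e^{\|z^\lambda\|_\infty}=Z^{O(1)}$. The algorithm accesses $W$ through three primitives, constructed in Section~\ref{pf:prim}.

\begin{proposition}\label{prop:prim}
Let $N\le\Lambda\le Z^{O(1)}$. The following can be implemented with error $O(Z^{-3})$.
\begin{enumerate}
\item[\textbf{(i)}] Given $z$, find a Laplacian $L$ with $H(z)\approx_\theta L$, using $\tO(T^4N^{3/2}/\theta^2)$ queries.
\item[\textbf{(ii)}] A phase circuit for $(z,\phi)\mapsto\ip\phi{\nabla f^\lambda(z)}$ on $\{|\phi|_{H(z),1}\le\Lambda\}$, using $\tO(T^3\sqrt N\Lambda)$ queries. If $T=1$, then $\tO(N\sqrt\Lambda)$ queries suffice.
\item[\textbf{(iii)}] Given $z$, draw a path from the law proportional to $w_z$, using $\tO(T^2N^{3/2})$ queries.
\end{enumerate}
\end{proposition}

\subsection{Phases at an unknown point}

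\begin{lemma}[Composition]\label{lem:comp}
Fix a constant $C_0$ and let $M=\lceil(C_0+4)/\gamma\rceil+1$. Let $1\le n\le Z$ and $Z^{-2}\le\sigma\le Z^{-\gamma}$. Let
\[
\nu(y)=\Big(\sum_ec_e|\ip{h_e}y|^p\Big)^{1/p},\qquad c_e\ge0,
\]
be a norm on $\R^n$ with $\nu(y)\le K\|y\|_1$, where $1\le K\le Z$. Let $\xi\in\R^n$, and let $g$ be a smooth real function on $U=\{u:\|u-\xi\|_\infty\le\sigma\log^2Z\}$. Assume that its derivatives of orders $1,\dots,M$ are bounded by $Z^{C_0}$ as multilinear forms on $\ell_\infty$, and that
\begin{equation}\label{eq:budget}
b\Big(\sup_U\nu(\nabla g)+\frac{Kn}\sigma\Big)\le Y.
\end{equation}
Then the phase $e^{ig(\xi)}$ can be applied with error $O(Z^{-3})$ using
\begin{itemize}
\item $M$ calls to phase circuits for $sg$ on $U$, with constants $|s|\le2^M$, and
\item $2M$ calls to a phase circuit for $y\mapsto\ip y\xi$ on $\{\nu(y)\le Y\}$.
\end{itemize}
The remaining operations depend only on $n$, $\sigma$ and $M$.
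\end{lemma}

The proof is in Section~\ref{pf:comp}. By the last sentence, $\xi$ and $g$ may depend on the input and on other registers. The lemma can therefore be nested, which leads to the following result, proved in Section~\ref{pf:local}.

\begin{proposition}[Local solver]\label{prop:local}
There is a known number $\eta=Z^{-\Theta(\gamma)}$ with the following property. Suppose that we are given $z^\circ$ with $z^\circ(o)=0$ and $\|z^\circ-z^\lambda\|_\infty\le\eta$, and let $1/Z\le\alpha\le\eta/2$. Then one can
\begin{enumerate}
\item[\textbf{(i)}] output $z$ with $z(o)=0$ and $\|z-z^\lambda\|_\infty\le\alpha$, with failure probability $O(Z^{-3})$;
\item[\textbf{(ii)}] for any $v,w\in V$, implement a phase circuit for $y\mapsto y\,(z^\lambda(v)-z^\lambda(w))$ on $\{|y|\le\log^2Z\}$.
\end{enumerate}
Each task uses Proposition~\ref{prop:prim}(i) once, as a preliminary step, and Proposition~\ref{prop:prim}(ii) $O(1)$ times with $\Lambda=NZ^{O(\gamma)}/\alpha$.
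\end{proposition}

\subsection{The sampling scheme}\label{sec:scheme}

\begin{enumerate}
\item Start from $z=0$ and $\lambda=Z^{c_1}$. Decrease $\log\lambda$ in steps of at most $\eta/2$ until $\lambda=Z^{-c_1}$, and then set $\lambda=0$. At each value of $\lambda$, update $z$ by Proposition~\ref{prop:local}(i) with $\alpha=\eta/2$.
\item Draw a path $x$ from the law proportional to $w_z$. Put
\[
\delta(x)=\big(z^0(x_0)-z^0(x_T')\big)-\big(z(x_0)-z(x_T')\big).
\]
\item Use Proposition~\ref{prop:local}(ii), with $\alpha=\eta/2$, to obtain a readout $X$ of $\delta(x)$ with width $1/\log Z$.
\item Output $x$ with probability $\min\{1,e^{X-1}\}$, and otherwise return to Step~2. After $\lceil10\log Z\rceil$ rejections, output an arbitrary path.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:comp}}\label{pf:comp}

Let $\tilde g$ be the Taylor polynomial of $g$ at $\xi$ of degree $M-1$. By the choice of $M$,
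\begin{equation}\label{eq:taylor}
|g-\tilde g|\le Z^{-3}\quad\text{and}\quad\|\nabla g-\nabla\tilde g\|_1\le Z^{-3}\qquad\text{on }U.
\end{equation}
Put $s_j=(-1)^{j-1}\binom Mj$ and
\[
\Theta_j(q)=\sum_{m=1}^js_m\,\tilde g(\xi+m\sigma q),\qquad q\in\R^n.
\]
The $M$-th finite difference of a polynomial of degree less than $M$ vanishes. Hence $\Theta_M(q)=g(\xi)$ for every $q$.

\paragraph{The circuit.}
Prepare a register in the Gaussian state $\psi_0(q)\propto e^{-\|q\|_2^2/4}$. For $j=1,\dots,M$, translate it by $\xi/(j\sigma)$, multiply by $e^{is_jg(j\sigma q)}$, and translate back. Finally, reverse the preparation. A translation is one call to the circuit for $\ip y\xi$, with $y=\mp k/(j\sigma)$ and $k$ the momentum.

With exact translations and $\tilde g$ in place of $g$, round $j$ maps $\psi_{j-1}$ to $\psi_j=e^{i\Theta_j}\psi_0$, and $\psi_M=e^{ig(\xi)}\psi_0$. It remains to check that each call has error $O(Z^{-3})$ on these ideal states.

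Each $\psi_j$ has standard Gaussian position law. Thus $\|q\|_\infty\le\log Z$ except with probability smaller than any power of $1/Z$, and on this event $\xi+j\sigma q\in U$. Together with \eqref{eq:taylor}, this deals with the calls to $s_jg$.

Translations preserve the momentum law. For the remaining calls it therefore suffices to show that, under the momentum law of each $\psi_j$,
\begin{equation}\label{eq:mom}
\Pr\big(\nu(k)>\sigma Y\big)=O(Z^{-6}).
\end{equation}

\paragraph{Bounding the momentum.}
Write $\Theta=\Theta_j$. All $L^s$ norms below refer to the standard Gaussian law of $q$. For polynomials $Q$ of bounded degree, these norms are equivalent for $1\le s<\infty$, with constants independent of $n$ \cite[Chapter~5]{Jan}. The Hermite expansion also gives $\|\partial_hQ\|_{L^2}\le\sqrt{\deg Q}\,\|h\|_2\|Q\|_{L^2}$.

For $h\in\R^n$ we have $(-i\partial_h)^r\psi_j=Q_r\psi_j$, where $Q_0=1$ and
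\[
Q_{r+1}=-i\partial_hQ_r+\Big(\partial_h\Theta+\frac i2\ip hq\Big)Q_r.
\]
Set $a_h=\|\ip h{\nabla\Theta}\|_{L^p}+\|\ip hq\|_{L^p}$. The two facts above and H\"older's inequality give $\|Q_{r+1}\|_{L^2}=O(a_h)\|Q_r\|_{L^2}$. Hence, for each fixed $r$,
\[
\big(\E|\ip hk|^{2r}\big)^{1/(2r)}=\|Q_r\|_{L^2}^{1/r}=O(a_h).
\]
By Minkowski's inequality with exponent $2r/p\ge1$,
\[
\big(\E\,\nu(k)^{2r}\big)^{p/(2r)}\le O(1)\sum_ec_ea_{h_e}^p\le O(1)\big(\E\,\nu(\nabla\Theta)^p+\E\,\nu(q)^p\big).
\]
Here $\E\,\nu(q)^p\le(Kn)^p$. On the event $\|q\|_\infty\le\log Z$, \eqref{eq:taylor} gives $\nu(\nabla\Theta)=O(\sigma)(\sup_U\nu(\nabla g)+1)$. The complementary event contributes $o(1)$, because $\nu(\nabla\Theta)\le Z^{C_0+2}(1+\|q\|_\infty)^M$ everywhere. By \eqref{eq:budget}, we conclude that $(\E\,\nu(k)^{2r})^{1/(2r)}=O(\sigma Y/b)$. Markov's inequality with $r=\lceil30/\gamma^2\rceil$ proves \eqref{eq:mom}.\qed

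\section{Proof of Proposition~\ref{prop:local}}\label{pf:local}

Write $f=f^\lambda$ and $\bar z=z^\lambda$. We use the same symbol for a vector and its restrictions. By Proposition~\ref{prop:prim}(i), we may assume that we know a Laplacian $L$ with $H(z^\circ)\approx_\theta L$. Every cut of $L$, and of each of its Schur complements, has conductance between $Z^{-O(1)}$ and $Z^{O(1)}$.

\subsection{A chain of Schur complements}

Let $J$ be the least integer with $b^J\ge2N$, so that $J\le10/\gamma^2+1$. Given sets $V=S_0\supseteq\dots\supseteq S_J=\{o\}$, we use the following notation.
\begin{itemize}
\item $L_l$ is the Schur complement of $L$ onto $S_l$, and $|\cdot|_{l,r}=|\cdot|_{L_l,r}$.
\item $E_l$ is harmonic extension from $S_{l+1}$ to $S_l$ in the network $L_l$.
\item $F_l=S_l\setminus S_{l+1}$, and $G_l$ is the inverse of the $F_l\times F_l$ block of $L_l$, padded with zeros to a matrix on $S_l$.
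\end{itemize}
Then
\begin{equation}\label{eq:split}
\phi-G_lL_l\phi=E_l(\phi|_{S_{l+1}}),\qquad\phi\in\R^{S_l}.
\end{equation}

\begin{lemma}\label{lem:chain}
The sets can be chosen so that $|F_l|\le b^{J-l}$ and, for some $\ell=O(b\log Z)$,
\[
|G_ly|_{l,1}\le\ell\|y\|_1,\qquad|E_l\phi|_{l,1}\le\ell|\phi|_{l+1,1}.
\]
\end{lemma}

\begin{proof}
Given $S_l$, keep $o$, and keep each other vertex independently with probability $1/(2b)$. With probability at least $1/2$ we have $|S_{l+1}|-1\le(|S_l|-1)/b$.

Consider the random walk of $L_l$ from a fixed vertex. Averaged over $S_{l+1}$, the probability that it visits $m$ distinct vertices before it hits $S_{l+1}$ is at most $(1-1/(2b))^m$. Take $m=\lceil2(C+2)b\log Z\rceil$ with $C$ a large absolute constant. By Markov's inequality and a union bound, some choice of $S_{l+1}$ meets the size bound and makes this probability at most $Z^{-C}$ for every starting vertex. Repeating the construction gives $S_J=\{o\}$ and $|F_l|\le b^{J-l}$.

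For $v\in F_l$, the function $G_l\mathbf 1_v$ is the voltage of the unit current from $v$ to $S_{l+1}$. By (E3), $|G_l\mathbf 1_v|_{l,1}\le m+1$. The first inequality follows by linearity.

By (E2), it suffices to prove the second inequality for $\phi=\mathbf 1_B$, where $B$ is a nonempty proper subset of $S_{l+1}$. Merge $B$ into a vertex $s$ and $S_{l+1}\setminus B$ into a vertex $t$. Then $E_l\mathbf 1_B$ drives a current of strength $I=|\mathbf 1_B|_{l+1,1}$ from $s$ to $t$. The loop-erased walk is contained in the last excursion from $s$. This is an excursion conditioned to reach $t$, an event of probability $I/\deg(s)\ge Z^{-O(1)}$. The loop-erased walk therefore has more than $m+1$ edges with probability at most $Z^{O(1)-C}\le1/Z$, and it never has more than $Z$ edges. By (E3), $|E_l\mathbf 1_B|_{l,1}\le(m+2)I$. Take $\ell=m+2$.
\end{proof}

Since $L$ is known, choosing these sets requires no queries.

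For a Laplacian $H$ on $S_l$ with $H\approx_{O(\theta)}L_l$, put $R_H=G_l(H-L_l)$. By (E2), $\|(H-L_l)\phi\|_1\le6|\phi|_{l,1}$. We obtain
\begin{equation}\label{eq:three}
|R_H\phi|_{l,1}\le6\ell|\phi|_{l,1},\qquad
|R_H\phi|_{l,2}\le O(\theta)|\phi|_{l,2},\qquad
\|R_H\phi\|_\infty\le6\ell\|\phi\|_\infty.
\end{equation}
The first bound follows from Lemma~\ref{lem:chain}. The second follows from $|R_H\phi|_{l,2}^2=\ip{R_H\phi}{(H-L_l)\phi}$. The third follows from $(R_H\phi)(v)=\ip{(H-L_l)G_l\mathbf 1_v}\phi$.

Thus $R_H$ contracts the energy strongly but may expand the other two norms. Interpolation turns this into contraction in norms close to those two. On functions on $S_l$ that vanish at $o$, define
\[
\|\cdot\|_{(l)}=\big[\,|\cdot|_{l,1},|\cdot|_{l,2}\big]_\gamma,\qquad
\pn{\,\cdot\,}_l=\big[\,\|\cdot\|_\infty,|\cdot|_{l,2}\big]_\gamma.
\]
The three norms in \eqref{eq:three} agree up to factors $Z^{O(1)}$ on this space. Hence there is a number $\kappa=Z^{O(\gamma)}$, depending only on $Z$ and $\gamma$, such that
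\begin{equation}\label{eq:kappa}
\kappa^{-1}|\phi|_{l,1}\le\|\phi\|_{(l)}\le\kappa|\phi|_{l,1},\qquad
\kappa^{-1}\|\phi\|_\infty\le\pn\phi_l\le\kappa\|\phi\|_\infty.
\end{equation}
Since $\theta^\gamma=b^{-10}$, interpolating in \eqref{eq:three} gives
\begin{equation}\label{eq:R}
\|R_H\phi\|_{(l)}\le b^{-8}\|\phi\|_{(l)},\qquad\pn{R_H\phi}_l\le b^{-8}\pn\phi_l.
\end{equation}
Lemma~\ref{lem:chain} and (E1) give
\begin{equation}\label{eq:E}
\|E_l\phi\|_{(l)}\le\ell\|\phi\|_{(l+1)},\qquad\pn{E_l\phi}_l\le\pn\phi_{l+1}.
\end{equation}

For $y\in\R^{F_l}$ put $\nu_l(y)=|G_ly|_{l,p}$. This norm has the form required in Lemma~\ref{lem:comp}, and
\begin{equation}\label{eq:nu}
\nu_l(y)\le\|G_ly\|_{(l)}\le2\ell\,\nu_l(y),\qquad\nu_l(y)\le\kappa\ell\|y\|_1.
\end{equation}
The first inequality comes from interpolating the map $\phi\mapsto(\nabla_e\phi)_e$. For the second, let $c_e$ be the conductances of $L_l$ and consider the map $h\mapsto G_l\nabla^{\top}(c\,h)$ on edge functions. It has norm at most $2\ell$ from $L^1(c)$ to $|\cdot|_{l,1}$ and at most $1$ from $L^2(c)$ to $|\cdot|_{l,2}$, and it sends $(\nabla_eG_ly)_e$ to $G_ly$. The last inequality follows from the first, \eqref{eq:kappa} and Lemma~\ref{lem:chain}.

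\subsection{The reduced functions}

For $u\in\R^{S_l}$, let $\Psi_l(u)$ minimise $f$ among vectors equal to $u$ on $S_l$, and put $f_l=f\circ\Psi_l$. Then $\nabla f_l(u)$ is the restriction of $\nabla f(\Psi_l(u))$. In particular $\Psi_l(\bar z)=\bar z$ and $\nabla f_l(\bar z)=0$.

By the implicit function theorem, the derivative of $\Psi_l$ is harmonic extension from $S_l$ for $H(\Psi_l(u))$, and $\nabla^2f_l(u)$ is the corresponding Schur complement. By (E1),
\begin{equation}\label{eq:max}
\|\Psi_l(u)-\bar z\|_\infty\le\|u-\bar z\|_\infty.
\end{equation}

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C$ such that, for every fixed $M$ and all large $Z$, the derivatives of $\Psi_l$ and $\nabla f_l$ of orders $1,\dots,M$ are bounded by $Z^C$ on $\{\|u-\bar z\|_\infty\le1\}$, as multilinear maps on $\ell_\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal P(z)$ be harmonic extension from $S_l$ for $H(z)$. Consider complex $z$ with $\|\operatorname{Re}z-\bar z\|_\infty\le3$ and $\|\operatorname{Im}z\|_\infty\le1/2$. Each exponential term in $H(z)$ has real part at least half its modulus. The block of $H(z)$ outside $S_l$ is therefore a symmetric matrix whose real part is at least $Z^{-O(1)}I$. Hence $\mathcal P$ is holomorphic, and its operator norm on $\ell_\infty$ is at most $Z^{O(1)}$. For real $z$, this norm equals $1$.

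Now let $z=x+iy$ with $\|x-\bar z\|_\infty\le2$ and $0<\|y\|_\infty\le1/\log Z$. The function
\[
\zeta\mapsto\log\big\|\mathcal P\big(x+\zeta y/(2\|y\|_\infty)\big)\big\|
\]
is subharmonic on the upper half of the unit disc. It vanishes on the diameter and is at most $O(\log Z)$ on the arc. The harmonic measure of the arc from $2i\|y\|_\infty$ is $O(\|y\|_\infty)$. Thus $\|\mathcal P(z)\|\le C'$ for an absolute constant $C'$.

For real $h$ with $\|h\|_\infty\le1$, the curve $z(\zeta)=\Psi_l(u+\zeta h)$ solves $z'=\mathcal P(z)h$. By Cauchy's existence theorem, it extends holomorphically to $|\zeta|<1/(C'\log Z)$ and stays within $1/\log Z$ of $\Psi_l(u)$. Both $z(\zeta)$ and $\nabla f(z(\zeta))$ are bounded by $Z^{O(1)}$ on this disc. Cauchy's estimates and polarisation bound the derivatives of order $j$ by $Z^{O(1)}(C'j\log Z)^j$, which proves the lemma.
\end{proof}

We now fix the remaining parameters:
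\[
\eta=\frac\theta{\kappa^2b},\qquad\sigma=\frac\alpha{\log^2Z},\qquad\rho_l=4^{J-l}\kappa\eta,\qquad
\Lambda_l=(b\log^2Z)^{J-l}\,\frac{b^6\kappa}\sigma,\qquad Y_l=\frac{\Lambda_l}{b^2}.
\]
Since $b^J\le2Nb$, we have $\Lambda_0=NZ^{O(\gamma)}/\alpha$. Let
\[
\mathcal B_l=\{u\in\R^{S_l}:u(o)=0,\ \pn{u-\bar z}_l\le\rho_l\}.
\]
By \eqref{eq:kappa}, every $u\in\mathcal B_l$ satisfies $\|u-\bar z\|_\infty\le\theta$. By \eqref{eq:max} and (E1), $\nabla^2f_l\approx_{O(\theta)}L_l$ on $\mathcal B_l$. Hence \eqref{eq:R} applies to these Hessians and to their averages.

\subsection{The iteration}

Fix $l<J$ and $z\in\mathcal B_{l+1}$. Define vectors on $S_l$ by
\[
u_0=z^\circ+E_l(z-z^\circ),\qquad u_{m+1}=u_m-G_l\nabla f_l(u_m).
\]
They all equal $z$ on $S_{l+1}$. We claim that
\begin{equation}\label{eq:stay}
\pn{u_m-\bar z}_l\le3\rho_{l+1}\qquad\text{for all }m.
\end{equation}
For $m=0$ this follows from \eqref{eq:E}, since $z^\circ-\bar z$ has norm at most $\kappa\eta\le\rho_{l+1}$ on every level. If it holds for $m$, then $\nabla f_l(u_m)=H(u_m-\bar z)$, where $H$ is an average of Hessians in $\mathcal B_l$. By \eqref{eq:split},
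\[
u_{m+1}-\bar z=E_l(z-\bar z)-R_H(u_m-\bar z),
\]
and the claim for $m+1$ follows from \eqref{eq:R} and \eqref{eq:E}.

In the same way, $u_{m+1}-u_m=-R_{H'}(u_m-u_{m-1})$ for another average $H'$. The iterates therefore converge at the rate $b^{-8m}$. At the limit, $\nabla f_l$ vanishes on $F_l$, so the limit is $u_\infty=\Psi_{l+1}(z)|_{S_l}$.

\subsection{The phase circuits}

We construct two families of phase circuits, by induction on $l$:
\begin{align*}
\Grad_l&:\quad\ip\phi{\nabla f_l(u)}&&\text{for }u\in\mathcal B_l,\ \phi(o)=0,\ \|\phi\|_{(l)}\le\Lambda_l;\\
\Sol_l&:\quad\ip y{u_\infty}&&\text{for }z\in\mathcal B_{l+1},\ y\in\R^{F_l},\ \nu_l(y)\le Y_l.
\end{align*}
By \eqref{eq:kappa} and (E2), $\Grad_0$ is provided by Proposition~\ref{prop:prim}(ii) with $\Lambda=2\kappa\Lambda_0$.

Every application of Lemma~\ref{lem:comp} at level $l$ has the same form. We take $\nu=\nu_l$, $K=\kappa\ell$ and $Y=Y_l$. The function $g$ is regarded as a function of $u|_{F_l}$, with $u=z$ on $S_{l+1}$, and $\xi$ is the restriction of some $u_m$ or of $u_\infty$. (If $F_l$ is empty, there is nothing to do.) By \eqref{eq:stay} and $\kappa\alpha\le\rho_{l+1}$, the set $U$ lies in $\mathcal B_l$. The derivative bounds hold with an absolute constant $C_0$ by Lemma~\ref{lem:smooth}, because all admissible $\phi$ and $y$ have entries of size $Z^{O(1)}$. Finally, $\kappa\ell|F_l|/\sigma\le b^{-4}\Lambda_l$. Thus \eqref{eq:budget} holds as soon as
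\begin{equation}\label{eq:check}
\nu_l(\nabla g)\le b^{-4}\Lambda_l\qquad\text{on }U.
\end{equation}

\paragraph{From $\Grad_l$ to $\Sol_l$.}
The phase $\ip y{u_0}$ requires no queries. Suppose that we have a phase circuit for $\ip y{u_m}$ on the domain of $\Sol_l$. For $\nu_l(y)\le Y_l$, put
\[
g(u)=\ip yu-\ip{G_ly}{\nabla f_l(u)},\qquad\text{so that}\quad g(u_m)=\ip y{u_{m+1}}.
\]
By \eqref{eq:nu}, $2^M\|G_ly\|_{(l)}\le2^{M+1}\ell Y_l\le\Lambda_l$. Hence $\Grad_l$ supplies the phases $sg$. With $H=\nabla^2f_l(u)$, we have $G_l\nabla g=-R_HG_ly$. Thus \eqref{eq:check} follows from \eqref{eq:nu} and \eqref{eq:R}.

Lemma~\ref{lem:comp} now gives a phase circuit for $\ip y{u_{m+1}}$ on the same domain. After $m=O(1)$ steps we have $|\ip y{u_m-u_\infty}|\le Z^{-3}$ throughout this domain, which gives $\Sol_l$.

\paragraph{From $\Grad_l$ and $\Sol_l$ to $\Grad_{l+1}$.}
For $\|\phi\|_{(l+1)}\le\Lambda_{l+1}$, put $g(u)=\ip{E_l\phi}{\nabla f_l(u)}$. The vector $\nabla f_l(u_\infty)$ vanishes on $F_l$ and equals $\nabla f_{l+1}(z)$ on $S_{l+1}$. Therefore
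\[
g(u_\infty)=\ip\phi{\nabla f_{l+1}(z)}.
\]
By \eqref{eq:E}, $2^M\|E_l\phi\|_{(l)}\le2^M\ell\Lambda_{l+1}\le\Lambda_l$, so $\Grad_l$ supplies the phases $sg$. Since $L_lE_l\phi$ vanishes on $F_l$, we have $G_l\nabla g=R_HE_l\phi$, and \eqref{eq:check} follows as before. Lemma~\ref{lem:comp} gives $\Grad_{l+1}$.

The numbers $J$ and $M$, and the number of iterations, depend only on $\gamma$. Each circuit therefore uses $\Grad_0$ only $O(1)$ times and has error $O(Z^{-3})$.

\paragraph{Proof of (i).}
Start from $z=0$ on $S_J$, and let $l$ decrease from $J-1$ to $0$. Suppose that $z$ is known on $S_{l+1}$ and satisfies $\|z-\bar z\|_\infty\le(J-l-1)\alpha/J$. Then $z\in\mathcal B_{l+1}$. Use $\Sol_l$ to extend $z$ to $F_l$ by a readout of $u_\infty|_{F_l}$ with width $\sigma$.

Except with probability smaller than any power of $1/Z$, the momentum satisfies $\nu_l(y)\le\kappa\ell|F_l|(\log Z)/\sigma\le Y_l$. With the same kind of exception, the readout noise is at most $\sigma\log Z\le\alpha/J$ in every coordinate. By \eqref{eq:max}, the extended vector is within $(J-l)\alpha/J$ of $\bar z$. At $l=0$ this proves (i).

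\paragraph{Proof of (ii).}
We construct phase circuits
\[
\Val_l:\quad g_l(u)=y\big(\Psi_l(u)(v)-\Psi_l(u)(w)\big)\qquad\text{for }u\in\mathcal B_l,\ |y|\le2^{M(J-l)}\log^2Z.
\]
The map $\Psi_0$ is the identity, so $\Val_0$ requires no queries. We have $g_{l+1}(z)=g_l(u_\infty)$. The derivative of $\Psi_l$ is a stochastic matrix, so $\|\nabla g_l\|_1\le2|y|$. By \eqref{eq:nu}, $\nu_l(\nabla g_l)\le2\kappa\ell|y|\le b^{-4}\Lambda_l$, which is \eqref{eq:check}. Lemma~\ref{lem:comp} thus builds $\Val_{l+1}$ from $\Val_l$ and $\Sol_l$. Since $\Psi_J(0)=\bar z$, the circuit $\Val_J$ is the one required.\qed

\section{Proof of Proposition~\ref{prop:prim}}\label{pf:prim}

The linear and regularising terms of $f^\lambda$ are known, so only the first term needs attention. Let $H_0$ be its Hessian at $z$. Then
\[
|\phi|_{H_0,s}^s=\sum_xw_z(x)\,|\phi(x_0)-\phi(x_T')|^s,
\]
and the unknown part of $\ip\phi{\nabla f^\lambda(z)}$ is
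\begin{equation}\label{eq:target}
\sum_xw_z(x)\big(\phi(x_0)-\phi(x_T')\big).
\end{equation}

\paragraph{Part (ii) for $T=1$.}
Here \eqref{eq:target} is a sum of $N^2$ terms $a_e$ with $\sum_e|a_e|\le\Lambda$. If $\Lambda\ge N^2$, read them all. Otherwise use (Q2) to find the terms with $|a_e|>1$, and apply their phases directly.

Assign the other terms independently and uniformly to $\lceil\Lambda\rceil$ blocks. By Chernoff's bound, with probability $1-O(Z^{-6})$ every block has $\tO(N^2/\Lambda)$ terms, whose absolute values sum to at most $s=O(\log Z)$. Within a block, use (Q1) to draw $e$ with probability $|a_e|/(2s)$. Output $2s\operatorname{sign}(a_e)$, or $0$ on failure. The mean is the sum of the block, so (Q3) applies its phase with $\tO(N/\sqrt\Lambda)$ queries. The total cost is $\tO(N\sqrt\Lambda)$.

\paragraph{Drawing paths.}
Now let $T$ be arbitrary. Put $\tilde h_0(i)=e^{z(i)}/a$ and $h_T(j)=e^{-z(j')}$. Use (Q2) to compute, successively, numbers $\tilde h_{t+1}(v)$ and $h_t(u)$ such that
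\[
\frac{\tilde h_{t+1}(v)}{\sum_u\tilde h_t(u)W(u,v)},\quad
\frac{h_t(u)}{\sum_vW(u,v)h_{t+1}(v)}\ \in\ \Big[1+\frac1T,\,1+\frac2T\Big].
\]
This costs $\tO(T^2N^{3/2})$ queries. The same forward recursion, started from $\mathbf 1_{\{1\}}$, provides the number $a$. Put $q_t(u,v)=\tilde h_t(u)W(u,v)h_{t+1}(v)$. Up to a factor $e^2$, this is the $w_z$-mass of the paths with $x_t=u$ and $x_{t+1}=v$.

Let $r_t(u,v)\ge0$ be known lengths, and put $r(x)=\sum_tr_t(x_t,x_{t+1})$. By (Q2), compute numbers $m_t(u)$ between two and four times $\sum_vq_t(u,v)r_t(u,v)$. Their total $R$ satisfies
\[
R=\Theta\Big(\sum_xw_z(x)r(x)\Big).
\]
If $R>0$, draw a path as follows, using (Q1) for each step after the first.
\begin{enumerate}
\item Choose $(t,x_t)$ with probability $m_t(x_t)/R$.
\item Choose $x_{t+1}$ with probability $q_t(x_t,x_{t+1})\,r_t(x_t,x_{t+1})/m_t(x_t)$.
\item Extend forwards with probabilities $W(x_s,x_{s+1})h_{s+1}(x_{s+1})/h_s(x_s)$.
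\item Extend backwards with probabilities $\tilde h_s(x_s)W(x_s,x_{s+1})/\tilde h_{s+1}(x_{s+1})$.
\end{enumerate}
Each use of (Q1) has total mass at most $1-1/(2T)$, so a draw costs $\tO(T^2\sqrt N)$ queries. The products telescope. The draw returns $x$ with probability
\begin{equation}\label{eq:draw}
w_z(x)r(x)/R
\end{equation}
and otherwise fails. For constant lengths it succeeds with constant probability, which proves (iii).

\paragraph{Extending a function to intermediate times.}
Given $\phi\in\R^V$, put $\phi_0(i)=\phi(i)$ and $\phi_T(j)=\phi(j')$. For $0<t<T$ and $v\in\chi$, put $\phi_t(v)=\phi(i)$, where $i$ is drawn from the conditional law of $x_0$ given $x_t=v$ under $w_z$. The backward walk above yields such a draw, and it succeeds with probability at least $e^{-2}$. The whole extension therefore costs $\tO(T^3N^{3/2})$ queries.

By the Markov property, for $t<T$ the pair $(\phi_t(x_t),\phi_T(x_T))$ has the same law as $(\phi_0(x_0),\phi_T(x_T))$. The triangle inequality then gives, for $s=1,2$,
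\begin{equation}\label{eq:ext}
\E\sum_xw_z(x)\sum_{t=0}^{T-1}|\phi_t(x_t)-\phi_{t+1}(x_{t+1})|^s\le2^sT\,|\phi|_{H_0,s}^s.
\end{equation}

\paragraph{Part (ii) in general.}
Take $r_t(u,v)=|\phi_t(u)-\phi_{t+1}(v)|$. Draw $O(\log Z)$ extensions and keep the one with the smallest $R$. By \eqref{eq:ext} and Markov's inequality, $R=O(T\Lambda)$ with probability $1-O(Z^{-6})$. If $R=0$, then \eqref{eq:target} vanishes. Otherwise draw $x$ as in \eqref{eq:draw}, and output
\[
X=R\,\frac{\phi(x_0)-\phi(x_T')}{r(x)},
\]
or $X=0$ on failure. Then $|X|\le R$, and $\E X$ equals \eqref{eq:target}. By (Q3), and since $\Lambda\ge N$, the total cost is $\tO(T^3\sqrt N\Lambda)$.

\paragraph{Part (i).}
Consider the network on $\{0,\dots,T\}\times\chi$ with conductances $q_t(u,v)$. By (Q4), $\tO(TN^{3/2})$ queries give constant-factor estimates $r_t(u,v)$ of the effective resistances across all its edges. The products of conductance and effective resistance sum to the number of vertices minus one, so $R=O(TN)$.

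By \eqref{eq:ext} with $s=2$, every $\phi$ has an extension with energy $O(T)|\phi|_{H_0,2}^2$ in this network. Effective resistance is a metric, so for every path $x$,
\[
\big(\phi(x_0)-\phi(x_T')\big)^2\le O(T)\,r(x)\,|\phi|_{H_0,2}^2.
\]
Draw $x$ as in \eqref{eq:draw}. Let $X$ be the Laplacian of the single edge $\{x_0,x_T'\}$ with conductance $R/r(x)$, or $X=0$ on failure. Then $\E X=H_0$ and $0\preceq X\preceq O(T^2N)H_0$. By the matrix Chernoff bound \cite{Tro}, the average $L'$ of $\tO(T^2N/\theta^2)$ independent copies satisfies $H_0\approx_\theta L'$ with probability $1-O(Z^{-3})$. Adding the known Hessian of the regularising term gives $L$.\qed

\section{Proofs of Lemma~\ref{lem:path} and Theorems~\ref{th:sample} and~\ref{th:scale}}\label{pf:main}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\dot z$ be the derivative of $z=z^\lambda$ with respect to $\log\lambda$, and let $H_0$ be as in Section~\ref{pf:prim}. Differentiating the optimality condition gives
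\[
(H_0\dot z)(v)+2\lambda\cosh(z(v))\,\dot z(v)=-2\lambda\sinh(z(v)),\qquad v\ne o.
\]
At a positive maximum of $\dot z$ the first term is nonnegative, so $\dot z(v)\le|\tanh z(v)|\le1$. The same argument applies at a negative minimum. This proves the first claim.

On $\{z(o)=0\}$, the function $f^\lambda$ is $2\lambda$-strongly convex, and its gradient at $0$ has norm $Z^{O(1)}$. Hence $\|z^\lambda\|_\infty\le Z^{O(1)}/\lambda$.

For $\lambda=0$, the row constraints read $e^{z^0(i)}=\mu_0(i)/\sum_jA_{ij}e^{-z^0(j')}$. The ratio of any two of these numbers is $Z^{O(1)}$. Since $z^0(o)=0$, this and the column constraints give $e^{\|z^0\|_\infty}=Z^{O(1)}$. Thus $f^\lambda$ is $Z^{-O(1)}$-strongly convex on the unit ball around $z^0$ in $\{z(o)=0\}$, and its gradient at $z^0$ has norm at most $\lambda Z^{O(1)}$. It follows that $\|z^\lambda-z^0\|_\infty\le1/Z$ for $\lambda=Z^{-c_1}$, if $c_1$ is large enough.
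\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
We analyse the scheme of Section~\ref{sec:scheme}. By Lemma~\ref{lem:path}, consecutive minimisers in Step~1 are within $\eta/2$ of each other. The hypothesis of Proposition~\ref{prop:local} therefore holds at each of the $Z^{O(\gamma)}$ updates, and at the end $\|z-z^0\|_\infty\le\eta/2$.

We have $\Q^*(x)=w_z(x)e^{\delta(x)}$, with $|\delta(x)|\le\eta$. Put $s=1/\log Z$. The momentum in Step~3 is Gaussian with standard deviation $(\log Z)/2$, so it exceeds $\log^2Z$ in absolute value with probability $O(Z^{-6})$. Hence the law of $X$ is within $O(Z^{-3})$ of $\mathcal N(\delta(x),s^2)$. For this Gaussian law,
\[
\E\min\{1,e^{X-1}\}=e^{s^2/2-1}\,e^{\delta(x)}+O(Z^{-3}).
\]
The first factor does not depend on $x$. An accepted path therefore has law within $O(Z^{-3})$ of $\Q^*$.

Each round accepts with probability at least $1/4$, so all rounds reject with probability at most $Z^{-2}$. The total error is at most $Z^{O(\gamma)-3}+Z^{-2}\le1/Z\le\eps$. Each update and each round costs $T^4N^{3/2}Z^{O(\gamma)}$ queries by Propositions~\ref{prop:prim} and~\ref{prop:local}, and there are $Z^{O(\gamma)}$ of them.
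\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scale}]
Run Step~1, and then apply Proposition~\ref{prop:local}(i) with $\lambda=0$ and $\alpha=\min\{\eps,\eta/2\}$. Since $T=1$, the phase circuits in this last call cost $\tO(N\sqrt\Lambda)=N^{3/2}\eps^{-1/2}Z^{O(\gamma)}$ queries. The total failure probability is $Z^{O(\gamma)-3}\le1/Z$.
\end{proof}

\section{Proof of Theorem~\ref{th:lb-sample}}\label{pf:lb1}

We may assume that $N$ is large. Let $\delta=N^{-3}$ and let $\mu_0$ be uniform. Let $\mu_T$ be the uniform law with mass $\delta$ moved from state $2$ to state $1$. For the matrix $X$ of a permutation without fixed points, put
\[
W=\tfrac12(1-N^{-4})(I+X)+N^{-5}\mathbf 1\mathbf 1^\top.
\]
This is a Markov kernel, and a query to it costs $O(1)$ queries to $X$. The reference law $\mathbb P=W/N$ has uniform marginals. Let $\mathcal E$ be the set of pairs at which $I+X$ vanishes, so that $\mathbb P(\mathcal E)\le\delta/N$. Put $\beta=\Q^*(\mathcal E)$.

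\paragraph{A sample detects the cycle structure.}
Suppose that $1$ and $2$ lie in different cycles. The cycle of $1$ has $\delta$ more mass under $\mu_T$ than under $\mu_0$. This mass must arrive through $\mathcal E$, so $\beta\ge\delta$.

Suppose that they lie in the same cycle. Then the bipartite graph of $I+X$ contains a path from column $1$ to column $2$. Adding $+\delta$ and $-\delta$ alternately to $\mathbb P$ along this path gives a coupling of $\mu_0$ and $\mu_T$. At most $2N$ entries change, and each was at least $1/(4N)$. Bounding relative entropy by the $\chi^2$-divergence gives
\[
\KL(\Q^*\|\mathbb P)\le8N^2\delta^2=8\delta/N.
\]
On the other hand, the log-sum inequality gives $\KL(\Q^*\|\mathbb P)\ge\beta\log(\beta N/\delta)-\beta$. Hence $\beta<\delta/2$.

Consider the test that runs the sampler and accepts if the output lies in $\mathcal E$. Its acceptance probabilities in the two cases differ by at least $\delta/2-2\eps\ge\delta/4$. Let $q$ be the number of its queries to $X$.

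\paragraph{Two laws that agree in low degree.}
Let $h=N/2$. For $\omega\in\{0,1\}^h$, consider the permutation $(i,s)\mapsto(i+1,s\oplus\omega_i)$ of $\mathbb Z_h\times\{0,1\}$. Relabel its points by a uniformly random bijection onto $\chi$ that sends $(0,0)$ to $1$ and $(0,1)$ to $2$. Let $\mathcal D_0$ and $\mathcal D_1$ be the laws of $X$ when $\omega$ is uniform of even and of odd parity. The points $1$ and $2$ lie in different cycles under $\mathcal D_0$, and in the same cycle under $\mathcal D_1$.

For a fixed relabelling, each entry of $X$ depends on at most one bit of $\omega$. A polynomial of degree less than $h$ in the entries therefore has the same mean under both laws.

Both laws are invariant under conjugation by the permutations that fix $1$ and $2$. This action is free on their supports, because every cycle contains $1$ or $2$. So each matrix has probability at most $1/(N-2)!$. Let $\mathcal D$ be the law of a matrix with independent Bernoulli$(1/N)$ entries. It gives each permutation matrix probability at least $N^{-N}e^{-N}$. Hence
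\begin{equation}\label{eq:dens}
\mathcal D_0,\ \mathcal D_1\le N^2e^{2N}\,\mathcal D.
\end{equation}

\paragraph{Few queries give low degree.}
Run the test on arbitrary Boolean matrices $X$. Regard its final state $\psi(X)$ as a vector-valued function in $L^2(\mathcal D)$. Let $\Pi_k$ be the projection onto the orthogonal complement of the polynomials of degree less than $k$.

In the quantum case, a query at the index $e$ multiplies by $(-1)^{X_e}$. This raises the degree by at most one, and its degree-raising part has norm at most $2/\sqrt N$. Thus a query increases $\|\Pi_k\psi\|$ by at most $(2/\sqrt N)\|\Pi_{k-1}\psi\|$. The other operations commute with $\Pi_k$. Hence
\[
\|\Pi_k\psi\|\le\binom qk\Big(\frac2{\sqrt N}\Big)^k\le\Big(\frac{2eq}{k\sqrt N}\Big)^k.
\]

In the classical case, fix the random bits, and let $\psi(X)$ be the basis vector labelled by the leaf of the decision tree. The indicator of a leaf is a product of factors $X_e$ and $1-X_e$. Under its normalised Fourier weights, each factor $1-X_e$ independently adds one to the degree with probability $1/N$, and each factor $X_e$ adds at most one. The number of ones that the tree finds is dominated by $\operatorname{Bin}(q,1/N)$. Hence
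\[
\|\Pi_k\psi\|^2\le\Pr\big(\operatorname{Bin}(2q,1/N)\ge k\big)\le\Big(\frac{2eq}{kN}\Big)^k.
\]

Take $k=\lfloor N/4\rfloor$. Suppose that $q\le cN^{3/2}$ in the quantum case, or $q\le cN^2$ in the classical case, for a small constant $c$. Then $\|\Pi_k\psi\|\le e^{-3N}$. Replacing $\psi$ by $\psi-\Pi_k\psi$ turns the acceptance probability into a polynomial of degree less than $h$, and changes it by at most $2e^{-3N}$ in $L^1(\mathcal D)$. By \eqref{eq:dens}, the acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $4N^2e^{-N}<\delta/4$. This is a contradiction.\qed

\section{Proof of Theorem~\ref{th:lb-scale}}\label{pf:lb2}

Let $N$ be large and let $k=\lfloor10^{-10}/\eps\rfloor$, so that $\log N\ll k\le N/2$. Let $X$ be uniform among Boolean matrices with $k$ ones in each row, and put
\[
W=\frac{\mathbf 1\mathbf 1^\top}{2N}+\frac X{2k}.
\]
Obtain $X'$ by moving a uniformly random one of $X$ to a uniformly random zero position $(i,j)$ in the same row. The pair $(X,X')$ is exchangeable.

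\paragraph{The two outputs usually agree.}
Given either matrix, each of its ones is changed with probability $1/(Nk)$, and each of its zeros with probability $1/(N(N-k))$. Let $\psi_X^e$ be the component of the state that queries the position $e$. A query changes $\ip{\psi_X}{\psi_{X'}}$ by at most $2\sum_e\|\psi_X^e\|\|\psi_{X'}^e\|$, where the sum is over the two positions at which the matrices differ. By the Cauchy--Schwarz inequality, the mean of this quantity is at most $4/(N\sqrt{k(N-k)})$.

Suppose that the algorithm makes at most $cN\sqrt{k(N-k)}$ queries to $X$, with $c$ small. Then its outputs on $X$ and $X'$ can be coupled to agree with probability at least $19/20$. By Chernoff's bound, all column sums of both matrices are at most $2k$ with probability $1-o(1)$. So with probability more than $1/4$, this column bound holds and one output $(u,v)$ is correct for both inputs.

\paragraph{One output rarely suits both inputs.}
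Suppose that $(u,v)$ is correct for $X$ and that the column bound holds. Put $A=W/N$. Rescale $u$ and $v$ so that they have the same mean and $\sum_{r,s}u_rA_{rs}v_s=1$. Since $A_{rs}\ge1/(2N^2)$, the common mean is at most $\sqrt2$. All row and column sums of $A$ are at most $3/(2N)$, so $\sum_r(Av)_r\le3$.

It follows that $(Av)_r\le300/N$ for all but $N/100$ rows. Correctness gives $u_r(Av)_r\ge1/(2N)$ for all but $4\eps N$ rows. Hence $u_r\ge1/600$ for all but $N/50$ rows. In the same way, $v_s\ge1/600$ for all but $N/50$ columns. Moreover, for either input, a correct output has all but $N/100$ of its column marginals within $200\eps/N$ of $1/N$.

Condition on either input, with its column bound, and on the output for that input. The row $i$ is then uniform, and the column $j$ takes each value with probability at most $2/N$. So $i$ or $j$ falls in one of the exceptional sets above with probability at most $1/10$. With positive probability, therefore, the common output is correct for both inputs and neither index is exceptional.

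In that event, passing from $X$ to $X'$ increases the mass $m\le1/2$ of column $j$ by
\[
\Delta=\frac{u_iv_j}{2Nk}\ge\frac1{720000\,Nk},
\]
and increases the total mass by at most $\Delta$. The normalised marginal of column $j$ thus increases by at least
\[
\frac{m+\Delta}{1+\Delta}-m\ge\frac{\min\{\Delta,1\}}4>\frac{400\eps}N.
\]
Both of its values are within $200\eps/N$ of $1/N$, which is a contradiction. The algorithm therefore makes $\Omega(N\sqrt{kN})=\Omega(N^{3/2}\eps^{-1/2})$ queries.\qed

\end{document}
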